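# Local Balancing Is Nearly Efficient in DC Electricity Markets with Weakly Dependent Forecast Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an electricity market, local balancing refers to real-time controls that respond only to nearby forecast errors. Shi, Lamadrid and Zuluaga use its extreme form, in which each bus absorbs its own error, to obtain a small market-clearing model whose prices do not depend on the realized renewable generation. In this article, we bound the welfare that local balancing gives up against the fully adaptive stochastic market. We consider a two-stage DC model with hard line limits, a finite imbalance penalty at every bus, and weakly dependent sub-Gaussian errors. The controls may be arbitrary functions of the errors within $\rho$ lines. We prove that the expected loss per bus is $O(\rho^{-1/13})$ on every network with bounded degree and bounded line parameters, whatever its size or topology. On planar networks the loss per bus is $O(\rho^{-1/2})$, with no condition on degrees or lines, and this rate is optimal. For any partition of $N$ buses into balancing areas with $k$ boundary buses, fixing all interchanges and their prices in advance costs $O(\sqrt{Nk})$, which is also optimal. The same upper bound holds within the class of chance-constrained markets with affine controls and independent normal errors. For independent bounded errors on the bounded networks above, we obtain a linear program of linear size that has any prescribed loss per bus and prices that are revenue adequate in expectation.

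## 1. Introduction

In a commodity market under uncertainty, an efficient allocation generally lets every trade and every price depend on the whole state of the world. In an electricity market with variable renewable energy sources (VRES), that state lists the forecast error at every bus. The number of states grows exponentially with the network, and Kirchhoff's laws allow an action at one bus to change flows anywhere. A market designer must therefore decide how much of this dependence to keep.

Stochastic optimization (SO) market-clearing models keep all of it. They minimize expected cost with a separate dispatch for each scenario. Their pricing is studied by Wong and Fuller (2007), Pritchard et al. (2010), Morales et al. (2012) and Cory-Wright et al. (2018), among others. Two properties are sought. *Revenue adequacy* means that the market administrator does not lose money, and *cost recovery* means that the generators do not.

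Chance-constrained optimization (CCO) models replace scenarios by affine controls (Bienstock et al., 2014). Prices for them are derived by Kuang et al. (2018), Dvorkin (2020) and Ratha et al. (2023). The CCO market of Shi et al. (2021) has a particularly simple design. All real-time voltage angles, and hence all flows, are chosen in advance, and the participants at a bus respond only to the error at that bus. The market is cleared by a linear program (LP) of linear size. Its prices are revenue adequate in expectation and *uncertainty uniform*, meaning that they do not depend on the realized errors. Shi et al. compare this market with the SO market for illustration only, and give no efficiency guarantee. This raises the question studied here: can flows planned in advance, together with local controls, come close to the welfare of the SO market?

Existing results on locality do not answer this question. Shin et al. (2022) prove that the sensitivity of graph-structured programs decays exponentially with distance. They need uniform second-order and constraint qualification conditions, which a dispatch LP need not satisfy. Zhou and Matias (2026) obtain size-independent guarantees for linear-quadratic control on graphs of polynomial growth. Kanoria et al. (2011) identify the scale over which renewable fluctuations are averaged on homogeneous one- and two-dimensional grids. Lin and Bitar (2016) compute instance-by-instance suboptimality bounds for decentralized affine controls on radial networks. Kuhn et al. (2006) give local algorithms for packing and covering LPs. The DC dispatch problem is not of that type: its coefficients have both signs, and the range of its angles grows with the network.

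### 1.1 Contributions

Our main contribution is to show that the design of Shi et al. becomes nearly efficient once each control may be a general function of the errors within a fixed radius (Theorem 1). We assume that errors are weakly dependent and that imbalances can be covered at a finite penalty (Assumption 1). The radius needed for a given loss per bus is then independent of the size of the network, provided that the network is planar or has bounded degree and line parameters. Line limits hold in every realization, and no curvature, nondegeneracy or small-noise condition is used. To our knowledge, this is the first such guarantee for DC markets.

We also bound the cost of operating any network as separate balancing areas, with interchanges fixed in advance at uncertainty uniform prices (Theorem 2). This bound and the planar rate are optimal up to constant factors (Theorem 4). We do not claim that our exponent $1/13$ for nonplanar networks is optimal.

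Sections 2 and 3 present the model. Section 4 proves the efficiency bounds. Section 5 derives revenue adequate prices and a nearly efficient market of linear size. Section 6 proves the lower bounds on a case study. Section 7 treats affine controls with chance constraints, and Section 8 gives final remarks. Appendix A discusses the assumptions.

## 2. Preliminaries: Notation and Nominal Model

We follow the notation of Shi et al. (2021), summarized in Table 1.

**Table 1.** Sets, parameters and variables.

| Symbol | Meaning |
|---|---|
| $\mathcal B$, $N$ | Set of buses and its size, $N\ge2$ |
| $\mathcal L$ | Lines, each listed in both directions |
| $\mathcal I,\mathcal J$; $\mathcal I_n,\mathcal J_n$ | Conventional generators and loads; those at bus $n$ |
| $B_{nl}>0$, $\overline C_{nl}\ge0$ | Susceptance and finite capacity of a line, symmetric in $n,l$ |
| $C_i,C_i^u,C_i^d$; $C_n^w\ge0$ | Generation cost, upward cost, downward saving; VRES cost |
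| $\overline P_i,\overline R_i^u,\overline R_i^d,\overline W_n$ | Generation, reserve and VRES scheduling limits |
| $L_j$, $V_j$; $V>0$ | Load and its curtailment cost; imbalance penalty |
| $W_n\ge0$ | Available VRES power |
| $p_i,w_n^{sch},\delta_n^0$ | Scheduled generation, VRES power and angle |
| $r_i^u,r_i^d,s_j,w_n,\delta_n$ | Real-time reserves, curtailment, VRES power used, and angle |
| $q_n$ | Real-time emergency injection, of either sign |

Let $\Lambda$ be the network Laplacian and $\mathcal P$ the set of admissible angles:
$$
(\Lambda\delta)_n=\sum_{l:(n,l)\in\mathcal L}B_{nl}(\delta_n-\delta_l),\qquad
\mathcal P=\{\delta:\ B_{nl}(\delta_n-\delta_l)\le\overline C_{nl}\ \ \forall (n,l)\in\mathcal L\}.
$$
The distance between two buses is the least number of lines on a path joining them. The nominal market-clearing model is
$$
\begin{aligned}
\min\ &\sum_{i}(C_ip_i+C_i^ur_i^u-C_i^dr_i^d)+\sum_jV_js_j+\sum_n(C_n^ww_n+V|q_n|)&&\text{(1a)}\\
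\text{s.t. }&\sum_{i\in\mathcal I_n}p_i+w_n^{sch}-\sum_{j\in\mathcal J_n}L_j=(\Lambda\delta^0)_n,&&\text{(1b)}\\
&\sum_{i\in\mathcal I_n}(r_i^u-r_i^d)+\sum_{j\in\mathcal J_n}s_j+w_n-w_n^{sch}+q_n=(\Lambda(\delta-\delta^0))_n,&&\text{(1c)}\\
&\delta^0\in\mathcal P,\quad 0\le p_i\le\overline P_i,\quad 0\le w_n^{sch}\le\overline W_n,&&\text{(1d)}\\
&0\le r_i^u\le\overline R_i^u,\quad 0\le r_i^d\le\overline R_i^d,\quad 0\le p_i+r_i^u-r_i^d\le\overline P_i,&&\text{(1e)}\\
&0\le s_j\le L_j,\quad 0\le w_n\le W_n,&&\text{(1f)}\\
&\delta\in\mathcal P,&&\text{(1g)}
\end{aligned}
$$
for all $n,i,j$. This is the nominal model of Morales et al. (2012) and Shi et al. (2021) with one addition, the variable $q_n$. It puts a finite price on an imbalance that the participants at a bus cannot absorb.

## 3. Local Model of Uncertain Energy Market

Now let $W=(W_n)_{n\in\mathcal B}$ be a random vector with finite mean. It is observed after the scheduling stage.

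**Assumption 1.**

(i) The network is connected, constraints (1b) and (1d) are feasible, and $V$ is finite.

(ii) There is $\sigma>0$ with the following property. If $\mathcal A\subseteq\mathcal B$ and $\varphi:\mathbb R_+^{\mathcal B}\to\mathbb R$ satisfies $|\varphi(W)-\varphi(W')|\le\sum_{n\in\mathcal A}|W_n-W_n'|$, then
$$
\mathbb E\,e^{t(\varphi(W)-\mathbb E\varphi(W))}\le e^{t^2\sigma^2|\mathcal A|/2}\qquad\text{for all }t\in\mathbb R .
$$

Part (ii) is what we mean by weak dependence. It holds if the $W_n$ are independent and each lies in an interval of length $2\sigma$. It also holds for normal errors with summable correlations (Appendix A). Symmetry is not required.

**Definition 1 (Control Structure).** A control structure assigns to each bus $n$ two sets $\mathcal X_n,\mathcal Y_n\subseteq\mathcal B$, such that $n\in\mathcal X_n$ and $\mathcal Y_l\subseteq\mathcal X_n$ whenever $l$ equals or neighbors $n$. The associated market minimizes the expectation of (1a), subject to (1b)–(1g) in every realization, where:

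(i) the scheduled variables are deterministic;

(ii) the real-time variables $r^u,r^d,s,w,q$ at bus $n$ are functions of $(W_l)_{l\in\mathcal X_n}$;

(iii) the angle $\delta_n$ is a function of $(W_l)_{l\in\mathcal Y_n}$.

We use three structures.

- The *SO market* has $\mathcal X_n=\mathcal Y_n=\mathcal B$. Its optimal value $Z^{SO}$ is the smallest over all structures.
- The *$\rho$-local market* takes $\mathcal X_n$ and $\mathcal Y_n$ to be the buses within distance $\rho$ and $\rho-1$ of $n$. Its value is $Z_\rho$. For $\rho=0$ we get $\mathcal X_n=\{n\}$ and $\mathcal Y_n=\emptyset$, the structure of Shi et al. (2021).
- An *area market* is given by a partition of $\mathcal B$ into areas. A *tie line* joins different areas, and its ends are *boundary buses*. The set $\mathcal X_n$ is the area of $n$. The set $\mathcal Y_n$ is empty for boundary buses and equals $\mathcal X_n$ otherwise, so all tie-line flows are fixed in advance. The value is $Z^{area}$. We write $k_{\mathcal A}$ for the number of boundary buses in area $\mathcal A$, and $k=\sum_{\mathcal A}k_{\mathcal A}$.

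It is convenient to eliminate the participants' real-time variables. Fix scheduled variables satisfying (1b) and (1d). Let $g_n(y,W_n)$ be the least real-time cost at bus $n$ of a net export $y$, that is, subject to (1e), (1f) and
$$
\sum_{i\in\mathcal I_n}(p_i+r_i^u-r_i^d)+\sum_{j\in\mathcal J_n}(s_j-L_j)+w_n+q_n=y .
$$
This function is finite and convex in $y$. It is $V$-Lipschitz in $y$, since $q_n$ can absorb any change. It is also $V$-Lipschitz in $W_n$, since extra VRES power can be spilled and lost VRES power can be replaced by $q_n$. Adding (1b) and (1c) shows that the real-time cost of angles $\delta\in\mathcal P$ is
$$
F(\delta,W)=\sum_{n\in\mathcal B}g_n\big((\Lambda\delta)_n,W_n\big).\tag{2}
$$
For the fixed schedule, the SO market has expected real-time cost
$$
F^*=\mathbb E\min_{\delta\in\mathcal P}F(\delta,W).
$$
Optimal solutions of parametric LPs are always chosen measurably.

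## 4. Efficiency of Local Balancing

We now present the main result.

**Theorem 1.** *Let Assumption 1 hold and let $\rho\ge1$ be an integer. Below, $c_0$ is an absolute constant.*

*(i) Suppose that every bus has at most $D$ neighbors, and that every line satisfies $B_{nl}\le\overline B$ and $0<\underline a\le\overline C_{nl}/B_{nl}\le\overline a$. Then*
$$
Z_\rho-Z^{SO}\le c\,N\rho^{-1/13},
$$
*where $c$ depends only on $D,\overline B,\underline a,\overline a,V,\sigma$.*

*(ii) If the network is planar, then $Z_\rho-Z^{SO}\le c_0V\sigma N/\sqrt\rho$.*

*(iii) For every network, $Z_\rho-Z^{SO}\le c_0V\sigma\sqrt{N|\mathcal L|\log N/\rho}$.*

Parts (ii) and (iii) follow from a result on area markets. The *interchange* $z_{\mathcal A}\in\mathbb R^{2k_{\mathcal A}}$ of an area lists, for each of its boundary buses $n$, the angle $\delta_n$ and the total export $f_n$ over tie lines. The angles are included because they determine loop flows.

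Let $\mathcal Z_{\mathcal A}$ be the polyhedron of interchanges whose angles extend to all of $\mathcal A$ within the limits of the internal lines. For $z\in\mathcal Z_{\mathcal A}$, the area's real-time cost is
$$
\Psi_{\mathcal A}(z,W)=\min\sum_{n\in\mathcal A}g_n\big((\Lambda_{\mathcal A}\delta)_n+f_n,\,W_n\big).\tag{3}
$$
The minimum is over such extensions, $\Lambda_{\mathcal A}$ is the Laplacian of the internal lines, and $f_n=0$ at interior buses. Finally, let $\mathcal T$ be the polyhedron of families $(z_{\mathcal A})$ for which the tie-line flows $B_{nl}(\delta_n-\delta_l)$ respect their limits and add up to $f_n$ at each boundary bus.

**Theorem 2.** *Under Assumption 1, every partition into areas satisfies*
$$
Z^{area}-Z^{SO}\le3.2\,V\sigma\sum_{\mathcal A}\sqrt{|\mathcal A|\,k_{\mathcal A}}\le3.2\,V\sigma\sqrt{Nk}.\tag{4}
$$
*Moreover, for each feasible schedule there are interchanges $z^*\in\mathcal T$, optimal for the area market with that schedule, and price vectors $\pi_{\mathcal A}$, both independent of the realization of $W$, with the following properties when area $\mathcal A$ is paid $\pi_{\mathcal A}\cdot z_{\mathcal A}$.*

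*(i) The administrator's profit $-\sum_{\mathcal A}\pi_{\mathcal A}\cdot z_{\mathcal A}$ is maximized over $\mathcal T$ at $z^*$, where it is non-negative.*

*(ii) An area allowed to choose any interchange at these prices after observing $W$ would gain at most $3.2\,V\sigma\sqrt{|\mathcal A|k_{\mathcal A}}$ in expectation.*

*Proof of Theorems 1 and 2.* The statements follow from Section 4.1 (a general lemma), Section 4.2 (Theorem 2), Section 4.3 (Theorem 1(ii) and (iii)) and Section 4.4 (Theorem 1(i)). In each case we fix an arbitrary feasible schedule and construct controls whose expected real-time cost exceeds $F^*$ by at most the stated amount. Taking the infimum over schedules gives the bounds. ∎

### 4.1 Cost of Fixing Variables in Advance

The following lemma bounds the value of perfect information for a convex decision in terms of its dimension. Related estimates are given by Russo and Zou (2015) for finite decision sets and by Carmon et al. (2023) for empirical risk minimization. We need a form that involves neither a diameter nor a Lipschitz constant. The proof uses the shrinking argument from the analysis of universal portfolios by Blum and Kalai (1999).

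**Lemma 1.** *Let $\mathcal Z\subseteq\mathbb R^d$ be nonempty, closed and convex. Let $\Psi(z,W)$ be jointly Lipschitz and convex in $z\in\mathcal Z$, and put $\overline\Psi(z)=\mathbb E\Psi(z,W)$. Suppose that, for some $v>0$,*
$$
\mathbb E\,e^{t(\overline\Psi(z)-\Psi(z,W))}\le e^{t^2v^2/2}\qquad\text{for all }z\in\mathcal Z,\ t>0 .
$$
*Then*
$$
\inf_{z\in\mathcal Z}\overline\Psi(z)\le\mathbb E\inf_{z\in\mathcal Z}\Psi(z,W)+\tfrac94\,v\sqrt d .
$$

*Proof.* By intersecting $\mathcal Z$ with growing balls and using monotone convergence, we may assume that it is compact. By passing to its affine hull, we may assume that it has nonempty interior and that $d\ge1$.

Let $m(W)$ be the minimum of $\Psi(\cdot,W)$, attained at $z(W)$. For $t>0$ put
$$
I(W)=\int_{\mathcal Z}e^{-t\Psi(z,W)}dz,\qquad \overline I=\int_{\mathcal Z}e^{-t\overline\Psi(z)}dz,
$$
and let $\mu$ be the probability measure with density $e^{-t\overline\Psi}/\overline I$. Jensen's inequality and the hypothesis give
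$$
\mathbb E\log I(W)\le\log\overline I+t^2v^2/2.\tag{5}
$$
For a lower bound, restrict the integral $I(W)$ to the points $\frac34z(W)+\frac14u$ with $u\in\mathcal Z$. Convexity, followed by Jensen's inequality for $\mu$, gives
$$
I(W)\ge4^{-d}e^{-\frac34tm(W)}\int_{\mathcal Z}e^{-\frac t4\Psi(u,W)}du
\ge4^{-d}e^{-\frac34tm(W)}\,\overline I\,\exp\Big(t\int\big(\overline\Psi(u)-\tfrac14\Psi(u,W)\big)d\mu\Big).
$$
Take logarithms and expectations. Since $\int\overline\Psi\,d\mu\ge\min\overline\Psi$,
$$
\mathbb E\log I(W)\ge\log\overline I-d\log4+\tfrac34t\big(\min\overline\Psi-\mathbb E\,m(W)\big).
$$
Together with (5), this yields
$$
\min\overline\Psi-\mathbb E\,m(W)\le\frac43\Big(\frac{tv^2}{2}+\frac{d\log4}{t}\Big).
$$
At $t=\sqrt{2d\log4}/v$, the right side is $\frac43\sqrt{2\log4}\,v\sqrt d<\frac94v\sqrt d$. ∎

We will apply the lemma to functions such as (3), obtained by minimizing over some angles with the others held fixed. These are convex in the fixed data. They are also Lipschitz, because a nonempty polyhedron moves in a Lipschitz way with its right-hand side (Hoffman, 1952). The size of that Lipschitz constant plays no role.

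### 4.2 Balancing Areas

Let $\overline\Psi_{\mathcal A}(z)=\mathbb E\Psi_{\mathcal A}(z,W)$. For the fixed schedule, the area market is the problem
$$
\min\Big\{\sum_{\mathcal A}\overline\Psi_{\mathcal A}(z_{\mathcal A}):\ z\in\mathcal T,\ z_{\mathcal A}\in\mathcal Z_{\mathcal A}\ \ \forall\mathcal A\Big\}.\tag{6}
$$
Indeed, once $z$ is fixed, each area solves (3) using only its own errors.

The feasible set of (6) is a linear image of $\mathcal P$. The set $\mathcal P$ is compact up to a common shift of all angles, and such a shift does not change the objective. Hence (6) has an optimal solution $z^*$.

Each $\overline\Psi_{\mathcal A}$ is convex and Lipschitz, so it extends to a finite convex function on the whole space. All constraints are polyhedral. The subdifferential sum rule (Rockafellar, 1970, Theorem 23.8) therefore gives vectors $\pi_{\mathcal A}$ such that
$$
z^*_{\mathcal A}\text{ minimizes }\overline\Psi_{\mathcal A}(z)-\pi_{\mathcal A}\cdot z\text{ over }\mathcal Z_{\mathcal A},
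\qquad
z^*\text{ minimizes }\sum_{\mathcal A}\pi_{\mathcal A}\cdot z_{\mathcal A}\text{ over }\mathcal T.\tag{7}
$$
Since $0\in\mathcal T$, this proves part (i).

For fixed $z$, the function $\Psi_{\mathcal A}(z,\cdot)/V$ satisfies the condition in Assumption 1(ii) for the set $\mathcal A$. Apply Lemma 1 to $\Psi_{\mathcal A}(z,W)-\pi_{\mathcal A}\cdot z$, with $v=V\sigma\sqrt{|\mathcal A|}$ and $d=2k_{\mathcal A}$. Using (7) and $\frac94\sqrt2<3.2$, we get
$$
\mathbb E\inf_{z\in\mathcal Z_{\mathcal A}}\big(\Psi_{\mathcal A}(z,W)-\pi_{\mathcal A}\cdot z\big)
\ge\overline\Psi_{\mathcal A}(z^*_{\mathcal A})-\pi_{\mathcal A}\cdot z^*_{\mathcal A}-3.2\,V\sigma\sqrt{|\mathcal A|k_{\mathcal A}}.\tag{8}
$$
This is part (ii).

Finally, any $\delta\in\mathcal P$ induces interchanges $z\in\mathcal T$. By the second statement in (7),
$$
F(\delta,W)\ge\sum_{\mathcal A}\Psi_{\mathcal A}(z_{\mathcal A},W)
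\ge\sum_{\mathcal A}\inf_{z'\in\mathcal Z_{\mathcal A}}\big(\Psi_{\mathcal A}(z',W)-\pi_{\mathcal A}\cdot z'\big)+\sum_{\mathcal A}\pi_{\mathcal A}\cdot z^*_{\mathcal A}.
$$
Minimize over $\delta$, take expectations, and use (8). The value of (6) exceeds $F^*$ by at most the middle term of (4). The last inequality in (4) is Cauchy–Schwarz.

### 4.3 Planar and Arbitrary Networks

We use the following decomposition results. There is an absolute constant $c_1$ such that, for every integer $\rho\ge1$, a connected graph with $N\ge2$ vertices and $m$ edges has a vertex partition with two properties:

- any two vertices of a part are at distance less than $\rho$ in the graph;
- at most $c_1m\log N/\rho$ edges join different parts (Leighton and Rao, 1999).

For planar graphs, the factor $\log N$ can be omitted (Klein et al., 1993).

Take the parts as areas. Every control of this area market is allowed in the $\rho$-local market, so $Z_\rho\le Z^{area}$. The number $k$ is at most twice the number of tie lines. Thus $k=O(|\mathcal L|\log N/\rho)$ in general. For planar networks $m\le3N$, so $k=O(N/\rho)$. Substituting in (4) proves Theorem 1(ii) and (iii).

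### 4.4 Networks of Bounded Degree

Areas cannot prove Theorem 1(i). In a large expander, every partition into areas of bounded diameter puts a constant fraction of the buses on the boundary.

Instead, we fix the angles at a sparse set of *pilot buses*, which need not separate the network. By Lemma 1 this is cheap. The line limits then confine every angle to an interval whose length does not depend on $N$. Within those intervals, a bounded number of local steps finds a nearly optimal dispatch.

Choose units of angle, power and money so that $\overline a=\overline B=V=1$, and assume $D\ge2$. Put $a_{nl}=\overline C_{nl}/B_{nl}\in[\underline a,1]$. Then
$$
\mathcal P=\{\delta:\delta_n-\delta_l\le a_{nl}\ \ \forall(n,l)\in\mathcal L\},\qquad \|\Lambda\delta\|_1\le DN\quad\text{for }\delta\in\mathcal P .
$$
Fix $\eta\in(0,1)$. We construct controls of radius $O(\eta^{-13})$ with expected cost at most $F^*+O(\eta N)$. In this subsection, implied constants depend only on $D,\underline a,\sigma$.

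**Step 1: Pilot buses.** Let $K=\lceil\eta^{-2}\rceil$ and $M=4K$. If $N\le K$, the $K$-local market is the SO market. So assume $N>K$.

Let $\mathcal S$ be a maximal set of buses with pairwise distances greater than $2K$. Every bus is within distance $2K$ of $\mathcal S$. The balls of radius $K$ around the buses of $\mathcal S$ are disjoint, and by connectedness each has at least $K$ buses. Hence $|\mathcal S|\le\eta^2N$.

Apply Lemma 1, with $v=\sigma\sqrt N$ and $d=|\mathcal S|$, to
$$
\Psi(z,W)=\min\{F(\delta,W):\delta\in\mathcal P,\ \delta_{\mathcal S}=z\}
$$
on the projection of $\mathcal P$. We obtain a deterministic $\delta^\circ\in\mathcal P$ with the following property. If $\delta^W$ minimizes $F(\cdot,W)$ among the points of $\mathcal P$ that agree with $\delta^\circ$ on $\mathcal S$, then
$$
\mathbb EF(\delta^W,W)\le F^*+O(\eta N),\qquad\|\delta^W-\delta^\circ\|_\infty\le M.\tag{9}
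$$
The second bound holds because both vectors change by at most $1$ along each line.

The remaining steps are carried out for each $W$ separately, and we omit $W$ from $F$ and $g_n$.

**Step 2: A smooth objective.** Put
$$
\bar\delta=(1-\eta)\delta^\circ,\qquad\delta^\sharp=(1-\eta)\delta^W,\qquad\mathcal K=\{\delta:\|\delta-\bar\delta\|_\infty\le M\}.
$$
The box $\mathcal K$ is deterministic. The point $\delta^\sharp\in\mathcal K$ is used only in the analysis. We have
$$
F(\delta^\sharp)\le F(\delta^W)+\eta DN,\qquad \delta_n-\delta_l\le a_{nl}-\eta\underline a\quad\text{for }\delta\in\{\bar\delta,\delta^\sharp\},\ (n,l)\in\mathcal L.\tag{10}
$$
Define
$$
R=\Big\lceil\frac{2M}{\eta\underline a}\Big\rceil,\qquad\gamma=\frac{\eta}{MD^{R+1}},\qquad\beta=\frac{2\log(1/\gamma)}{\eta\underline a}.
$$
Then $R=O(\eta^{-3})$ and $4\le\beta=O(\eta^{-4})$.

Let $\tilde g_n(y)=\min_{y'}\{g_n(y')+(y-y')^2/(2\eta)\}$ be the Moreau envelope of $g_n$. It is convex and $1$-Lipschitz, its derivative is $(1/\eta)$-Lipschitz, and $g_n-\eta/2\le\tilde g_n\le g_n$. We replace the line limits by exponential penalties, as is common for packing problems (Plotkin et al., 1995):
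$$
\psi_{nl}(\delta)=e^{\beta(\delta_n-\delta_l-a_{nl}+\eta\underline a/2)},\qquad
\Pi(\delta)=\sum_{(n,l)\in\mathcal L}\psi_{nl}(\delta),\qquad
H(\delta)=\sum_n\tilde g_n((\Lambda\delta)_n)+\Pi(\delta).
$$
By (10), $\psi_{nl}\le\gamma$ at $\bar\delta$ and at $\delta^\sharp$. In particular, $H(\bar\delta)-H(\delta^\sharp)\le3DN$. On a violated line, $\psi_{nl}>1/\gamma$.

We claim that
$$
H(\delta)\le H(\bar\delta)\quad\Longrightarrow\quad\Pi(\delta)\le6DN.\tag{11}
$$
Since $x\le e^{\beta x}/\beta$, we have $|\delta_n-\delta_l|\le1+(\psi_{nl}+\psi_{ln})/\beta$. Therefore $\|\Lambda\delta\|_1\le DN+\Pi(\delta)/2$. If $H(\delta)\le H(\bar\delta)$, then
$$
\Pi(\delta)\le\Pi(\bar\delta)+\|\Lambda\bar\delta\|_1+\|\Lambda\delta\|_1\le3DN+\Pi(\delta)/2,
$$
which proves (11).

**Step 3: Local descent.** Let $\chi=D^2+1$, and start from $\delta=\bar\delta$. In one round, each bus $n$ computes the change $d_n$ of its own angle that minimizes $H$ within $\mathcal K$, with all other angles fixed. This change is unique by strict convexity in that angle. Let $G_n\ge0$ be the resulting decrease of $H$. All buses then update simultaneously:
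$$
\delta_n\leftarrow\delta_n+d_n/\chi .
$$
The number $d_n$ depends only on the angles within distance $2$ of $n$ and on the VRES powers within distance $1$. After $T$ rounds, $\delta_n$ therefore depends only on the $W_l$ within distance $2T$.

Color the buses with $\chi$ colors so that distinct buses at distance at most $2$ have different colors. Two buses of one color appear in no common term of $H$. Applying the full changes $d_n$ of one color thus lowers $H$ by the sum of their $G_n$. The update is the average of these $\chi$ points. By convexity it stays in $\mathcal K$ and lowers $H$ by at least $\chi^{-1}\sum_nG_n$. In particular, (11) applies to every iterate.

To bound $G_n$ from below, try the change $t(\delta_n^\sharp-\delta_n)$ with $0\le t\le1/(2M\beta)$. It stays in $\mathcal K$ and has length at most $2Mt\le1/\beta$. Along it, no penalty grows by more than a factor of $3$. So the partial derivative $\partial_nH$ is Lipschitz along it, with constant
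$$
\kappa_n=\frac{2D^2}{\eta}+3\beta^2\sum_{l:(n,l)\in\mathcal L}\big(\psi_{nl}(\delta)+\psi_{ln}(\delta)\big).
$$
Here we used $\sum_l\Lambda_{ln}^2\le2D^2$. Consequently,
$$
G_n\ge t(\delta_n-\delta_n^\sharp)\,\partial_nH(\delta)-2M^2t^2\kappa_n .
$$
Put
$$
u=\frac{H(\delta)-H(\delta^\sharp)}{N}\le3D,\qquad\Theta=2M^2\Big(\frac{2D^2}{\eta}+36D\beta^2\Big)=O(\eta^{-12}).
$$
Summing over $n$, and using convexity of $H$ and (11), gives
$$
\sum_nG_n\ge N(tu-t^2\Theta).
$$
If $u>0$, the choice $t=u/(2\Theta)$ is admissible, and the round lowers $u$ by at least $u^2/(4\chi\Theta)$. So $1/u$ grows by at least $1/(4\chi\Theta)$ per round while $u$ stays positive. Since $u$ never increases, $u\le\eta$ after
$$
T=\lceil4\chi\Theta/\eta\rceil=O(\eta^{-13})
$$
rounds. The resulting point $\delta'\in\mathcal K$ satisfies
$$
F(\delta')\le H(\delta')+\tfrac12\eta N\le F(\delta^\sharp)+\gamma DN+\tfrac32\eta N.\tag{12}
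$$
By (11), it violates at most $6DN\gamma$ line limits.

**Step 4: Restoring the line limits.** Let $\ell(l,n)$ be the shortest-path distance when the lines have lengths $a_{nl}$. Take the Lipschitz envelope of McShane (1934),
$$
\delta_n''=\min_{l\in\mathcal B}\big(\delta_l'+\ell(l,n)\big).
$$
By the triangle inequality, $\delta''\in\mathcal P$.

Suppose that $\delta_l'+\ell(l,n)<\delta_n'$, and take a shortest path from $l$ to $n$, with $j$ lines. Then $\delta'$ violates the limit of some line on this path. Also, (10) and $\delta'\in\mathcal K$ give
$$
\ell(l,n)<\delta_n'-\delta_l'\le\ell(l,n)-j\eta\underline a+2M,
$$
so $j<R$. This has two consequences. First, the minimum defining $\delta_n''$ can be restricted to buses within distance $R$ of $n$. Second, $\delta_n''\ne\delta_n'$ only if $n$ is within distance $R$ of both ends of a violated line.

A ball of radius $R$ has at most $D^{R+1}$ buses, so at most $6DN\gamma D^{R+1}$ angles change. Each changes by at most $2M$, since
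$$
\delta_l'+\ell(l,n)\ge\bar\delta_l+\ell(l,n)-M\ge\bar\delta_n-M .
$$
By the choice of $\gamma$, we get $\|\delta''-\delta'\|_1\le12D\eta N$. Hence
$$
F(\delta'')\le F(\delta')+24D^2\eta N.\tag{13}
$$

The angle $\delta_n''$ depends only on the $W_l$ within distance $2T+R$ of $n$. Let the participants at bus $n$ solve the LP defining $g_n((\Lambda\delta'')_n,W_n)$. These controls are feasible in every realization and have radius $2T+R+1\le c_2\eta^{-13}$, for some $c_2=O(1)$. By (9), (10), (12) and (13), their expected cost is at most $F^*+O(\eta N)$.

If $\rho>c_2$, take $\eta=(c_2/\rho)^{1/13}$. If $\rho\le c_2$, apply (4) with one bus per area, which bounds the loss by $3.2\sigma N$. This proves Theorem 1(i).

## 5. Revenue Adequate Pricing Scheme

We next show that these markets can be settled with uncertainty uniform prices for every participant. The duality argument is that of Morales et al. (2012). Paying real-time actions at cost, with a transfer fixed in advance, follows the discriminatory mechanism of Cory-Wright et al. (2018).

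Suppose that $W$ takes finitely many values, and fix any control structure. The market is then an LP. Constraint (1c) at bus $n$ appears once for each possible value of $(W_l)_{l\in\mathcal X_n}$. Let $\nu_n^*$ be its optimal dual variable divided by the probability of that value, regarded as a random variable. Let $\lambda_n^*$ be the optimal dual variable of (1b). Stars also mark an optimal primal solution.

**Definition 2 (Local Pricing Scheme).** Transactions at bus $n$ are settled as follows.

(i) Scheduled generation is paid, and scheduled load is charged, at price $\lambda_n^*$.

(ii) In real time, upward reserve is paid at $C_i^u$, downward reserve is charged at $C_i^d$, and curtailment is paid at $V_j$. The VRES deviation $w_n^*-w_n^{sch*}$ is settled at $C_n^w$. The administrator pays the emergency cost $V|q_n^*|$.

(iii) At the scheduling stage, generator $i$, the VRES generator and load $j$ respectively receive
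$$
\mathbb E\big[(\nu_n^*-C_i^u)r_i^{u*}-(\nu_n^*-C_i^d)r_i^{d*}\big],\qquad
\mathbb E\big[(\nu_n^*-C_n^w)(w_n^*-w_n^{sch*})\big],\qquad
\mathbb E\big[(\nu_n^*-V_j)s_j^*\big].
$$

No price or transfer depends on the realization of $W$. As in Shi et al. (2021), participants at one bus may face different real-time prices.

**Theorem 3.** *Suppose that Assumption 1(i) holds and $W$ takes finitely many values. Under Definition 2, every conventional and VRES generator recovers its cost in every realization, and the administrator's expected profit is non-negative.*

*Proof.* Dualize (1b) and (1c). By LP duality, the optimal solution minimizes the Lagrangian over the remaining constraints. These separate by participant, with one further subproblem for $(\delta^0,\delta)$. Hence each of the following quantities is maximized by the optimal values of its own variables:
$$
\begin{aligned}
\Gamma^{g_i}&=(\lambda_n^*-C_i)p_i+\mathbb E\big[(\nu_n^*-C_i^u)r_i^u-(\nu_n^*-C_i^d)r_i^d\big],\\
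\Gamma^{w_n}&=\lambda_n^*w_n^{sch}+\mathbb E\big[\nu_n^*(w_n-w_n^{sch})-C_n^ww_n\big],\\
\Gamma^{q_n}&=\mathbb E\big[\nu_n^*q_n-V|q_n|\big],\\
\Gamma^o&=-\sum_n\Big(\lambda_n^*(\Lambda\delta^0)_n+\mathbb E\big[\nu_n^*(\Lambda(\delta-\delta^0))_n\big]\Big).
\end{aligned}
$$
Zero is feasible in each of these subproblems, so all the maxima are non-negative. By homogeneity, the maximum of $\Gamma^{q_n}$ is zero.

Under Definition 2, the realized profits of the generators equal the optimal values of $\Gamma^{g_i}$ and $\Gamma^{w_n}$. The administrator's expected payments are the same as if all real-time deviations were settled at $\nu_n^*$. By (1b) and (1c), its expected profit is the optimal value of $\Gamma^o$. ∎

**Corollary 1.** *Suppose that Assumption 1(i) and the network conditions of Theorem 1(i) hold, and that the $W_n$ are independent with values in $[0,2\sigma]$. For every $\eta>0$ there is a market-clearing LP with at most $c'(N+|\mathcal I|+|\mathcal J|)$ variables and constraints such that:*

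*(i) its dispatch is feasible in every realization and has expected cost at most $Z^{SO}+\eta N$;*

*(ii) it has uncertainty uniform prices with the properties in Theorem 3.*

*The constant $c'$ depends only on $\eta$ and the parameters listed in Theorem 1(i).*

*Proof.* Round each $W_n$ down to a multiple of $\eta/(2V)$. The rounded variables take at most $h=1+\lfloor4V\sigma/\eta\rfloor$ values and satisfy Assumption 1(ii). Rounding raises $Z^{SO}$ by at most $\eta N/2$, since $g_n$ is $V$-Lipschitz in $W_n$. A dispatch for the rounded values remains feasible, at the same cost, for the true ones.

Choose $\rho$ with $c\rho^{-1/13}\le\eta/2$, and clear the $\rho$-local market for the rounded values. Each variable and constraint of (1) is repeated at most $h^{D^{\rho+1}}$ times, taking $D\ge2$. Theorems 1 and 3 give the result. ∎

The constant $c'$ is very large. The corollary concerns growth with the network: on the same grid of values, the SO market can have $h^N$ scenarios.

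## 6. Case Study

We now show that Theorems 1(ii) and 2 cannot be improved beyond constant factors. Consider a path of $N$ buses with line capacities $N\sigma$ and no conventional generators. Each bus has a load $\sigma$ with curtailment cost $V$. It also has a VRES generator with $C_n^w=0$, $\overline W_n=\sigma$ and $W_n=\sigma(1+\xi_n)$, where the $\xi_n$ are independent uniform signs. Assumption 1 holds.

**Theorem 4.** *In this network, consider any control structure with $|\mathcal X_n|\le m$ for all $n$, and let $N\ge11m$. Its optimal value exceeds $Z^{SO}$ by at least $V\sigma N/(7\sqrt m)$.*

*Proof.* The SO market can pool all VRES power and curtail only the total deficit. No flow then exceeds the total load $N\sigma$. So
$$
Z^{SO}\le\tfrac12V\sigma\,\mathbb E\Big|\sum_n\xi_n\Big|\le\tfrac12V\sigma\sqrt N .
$$

For feasible controls with the given structure, put $y_n=s_n+q_n+w_n-W_n$. Then $y_n\le s_n+|q_n|$. Summing the balance constraints gives $\sum_ny_n=-\sigma\sum_n\xi_n$, which has mean zero. The expected cost is therefore at least
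$$
V\sum_n\mathbb E\max\{y_n,0\}=\frac V2\sum_n\mathbb E|y_n| .
$$

We test the balance identity against a Riesz product. Let $t=m^{-1/2}$ and $\mathrm i=\sqrt{-1}$. The factors $1+\mathrm it\xi_l$ are independent and have mean one. Since $y_n$ depends only on the signs in $\mathcal X_n$,
$$
-\mathrm it\sigma N=\mathbb E\Big[\sum_ny_n\prod_{l\in\mathcal B}(1+\mathrm it\xi_l)\Big]=\sum_n\mathbb E\Big[y_n\prod_{l\in\mathcal X_n}(1+\mathrm it\xi_l)\Big].
$$
Each product on the right has modulus at most $(1+1/m)^{m/2}\le\sqrt e$. Hence the expected cost is at least $V\sigma N/(2\sqrt{em})$. Finally, $\sqrt N\le N/\sqrt{11m}$ and $\frac1{2\sqrt e}-\frac1{2\sqrt{11}}>\frac17$. ∎

Taking $m=2\rho+1$ gives, for $N\ge11(2\rho+1)$,
$$
Z_\rho-Z^{SO}\ge\frac{V\sigma N}{7\sqrt{2\rho+1}} .
$$
Thus the worst-case loss per bus over planar networks has order exactly $V\sigma/\sqrt\rho$. If instead the path is cut into at least $11$ areas of $m$ consecutive buses each, then $k\le2N/m$ and
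$$
Z^{area}-Z^{SO}\ge V\sigma\sqrt{Nk}/10 .
$$

## 7. A Look at Chance Constraints and Affine Controls

The controls above need not be affine. We now show that the area bound also holds within the CCO model. In this section we keep Assumption 1(i) and let $W_n=W_n^f+\sigma_n\xi_n$, where the $\xi_n$ are independent standard normal variables.

The *CCO market* for a control structure has real-time variables that are affine in $\xi$, and minimizes the expectation of (1a). The equalities in (1) hold identically. Each real-time inequality holds with probability at least $1-\epsilon$, where $0<\epsilon<1/2$. Taking $\rho=0$, $q=0$ and sign restrictions on the coefficients gives the model of Shi et al. (2021). The unrestricted structure allows system-wide affine controls, which include those of Bienstock et al. (2014).

**Theorem 5.** *Suppose that the CCO market with the unrestricted structure is feasible, with value $Z^{CC}$. For every partition, the CCO area market is feasible, and its value is at most*
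$$
Z^{CC}+\frac{2V}{\sqrt\pi}\Big(k\sum_{n\in\mathcal B}\sigma_n^2\Big)^{1/2}.
$$

*Proof.* The inequality $u_0+u\cdot\xi\ge0$ holds with probability at least $1-\epsilon$ exactly when $u_0\ge\Phi^{-1}_{1-\epsilon}\|u\|_2$, where $\Phi^{-1}_{1-\epsilon}>0$ is the normal quantile. So a chance constraint is preserved if its mean is unchanged and its coefficient vector does not get longer.

Take any feasible unrestricted controls. For an area $\mathcal A$, the $2k_{\mathcal A}$ entries of its interchange are affine in $\xi$. Let $Q$ be the orthogonal projection onto the vectors that are supported on $\mathcal A$ and orthogonal to the coefficient vectors of these entries. Then $\operatorname{rank}Q\ge|\mathcal A|-2k_{\mathcal A}$.

Replace $\xi$ by $Q\xi$ in all real-time variables of $\mathcal A$, and do the same in each area with its own projection. Every interchange becomes equal to its mean, so the tie-line limits and all balance equations hold. Each control now depends only on its own area. All chance constraints are preserved, except possibly $w_n\le W_n$. The linear costs keep their means, and $\mathbb E|q_n|$ does not increase, by Jensen's inequality.

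It remains to repair the VRES limit at each $n\in\mathcal A$. Let $u$ be the original coefficient vector of $w_n$. Let $b=\sigma_n\mathbf e_n$ be that of $W_n$, where $\mathbf e_n$ is the $n$th unit vector. Let $b'$ be the point of the segment $[0,(I-Q)b]$ nearest to $(I-Q)u$. Projection onto a convex set does not increase the distance to any of its points, so
$$
\|b'\|_2\le\|(I-Q)u\|_2,\qquad\|(I-Q)b-b'\|_2\le\|(I-Q)(b-u)\|_2 .
$$
Give $w_n$ the coefficient vector $u'=Qu+b'$, which is supported on $\mathcal A$. By orthogonality, $\|u'\|_2\le\|u\|_2$ and $\|b-u'\|_2\le\|b-u\|_2$. Both chance constraints on $w_n$ therefore hold.

Subtract $b'\cdot\xi$ from $q_n$ to restore balance. This costs at most $V\sqrt{2/\pi}\,\sigma_n\|(I-Q)\mathbf e_n\|_2$. Since
$$
\sum_{n\in\mathcal A}\|(I-Q)\mathbf e_n\|_2^2=|\mathcal A|-\operatorname{rank}Q\le2k_{\mathcal A},
$$
Cauchy–Schwarz over all buses completes the proof. ∎

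## 8. Final Remarks

In this article, we bounded the cost of replacing system-wide real-time redispatch by local controls. Under Assumption 1, the loss per bus tends to zero with the radius, uniformly over planar networks and over networks with bounded degree and line parameters. System-wide coordination is then needed only in the scheduling stage. For balancing areas on any network, uncertainty uniform interchange prices support an approximate equilibrium, and the bound on the welfare loss has the optimal order.

The proofs of Theorems 1 and 2 hold the scheduled variables fixed. Both theorems therefore remain true when the scheduling stage includes unit commitment decisions. Theorem 3 uses convexity of that stage and does not extend in the same way.

Two questions remain open. We do not know whether the rate $\rho^{-1/2}$ holds on all networks of bounded degree, or whether the conditions on line parameters in Theorem 1(i) are needed. We also have not treated several real-time stages coupled by storage or ramping limits.

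## Appendix A. About Assumptions

We verify Assumption 1(ii) in the two cases mentioned in Section 3. Both concentration inequalities used here can be found in Boucheron et al. (2013).

**Independent bounded errors.** If changing the $n$th of several independent variables changes $\varphi$ by at most $c_n$, the bounded differences inequality gives
$$
\log\mathbb Ee^{t(\varphi-\mathbb E\varphi)}\le\frac{t^2}{8}\sum_nc_n^2 .
$$
When each $W_n$ lies in an interval of length $2\sigma$, take $c_n=2\sigma$ on $\mathcal A$ and $c_n=0$ elsewhere.

**Correlated normal errors.** Let $W_n=\max\{0,W_n^f+\Delta W_n\}$, where $\Delta W$ is centered normal with covariance $\Sigma$. Suppose that $\sum_l|\Sigma_{nl}|\le\sigma^2$ for all $n$. Write $\Delta W=\Sigma^{1/2}\xi$ with $\xi$ standard normal. As a function of $\xi$, $\varphi$ has Euclidean Lipschitz constant at most
$$
\max\big\{\sqrt{y^\top\Sigma y}:\ \|y\|_\infty\le1,\ y\text{ supported on }\mathcal A\big\}\le\sigma\sqrt{|\mathcal A|}.
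$$
Gaussian concentration states that a $v$-Lipschitz function of $\xi$ satisfies $\log\mathbb Ee^{t(\varphi-\mathbb E\varphi)}\le t^2v^2/2$. This gives the assumption.

**Remark 1.** Weather can correlate errors across a whole system. Suppose that Assumption 1(ii) holds conditionally on a public signal with finitely many values, and that all controls may also depend on this signal. Fixing the schedule and conditioning on the signal shows that Theorems 1 and 2 still hold. The interchanges and their prices then depend on the signal.

**Remark 2.** Some limit on dependence is necessary for Theorem 1(ii). In the case study, let each block of $b$ consecutive buses share one sign, with independent signs across blocks. For $\rho\le b$, each control sees at most three signs. The proof of Theorem 4, with one factor per block, gives
$$
Z_\rho\ge\frac{V\sigma N}{2\sqrt{3e}},\qquad Z^{SO}\le\frac{V\sigma\sqrt{Nb}}{2}.
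$$
The loss per bus thus stays bounded away from zero as $N/b$ grows, however large $\rho\le b$ is.
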